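# On the MISE of wrapped kernel density estimators: a short proof for bounded symmetric kernels of finite variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tenreiro (2026) obtained an asymptotic expansion for the mean integrated squared error (MISE) of the wrapped kernel estimator of a circular density with a square-integrable second derivative. We give a short, self-contained proof of this expansion. It requires only that the kernel be a bounded symmetric probability density with finite variance, so two assumptions of the original theorem, on the decay of the kernel and of its Fourier transform, are removed. The main step is an elementary inequality showing that wrapping changes the squared $L^2$ norm of the scaled kernel by at most a constant times the bandwidth. We also recover the asymptotic equivalence with the Parzen-Rosenblatt type estimator and, when the kernel is $o(|u|^{-3})$ at infinity, with the standard kernel estimator.

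KEYWORDS: Circular data; Wrapped kernel; Mean integrated squared error.

AMS 2020 SUBJECT CLASSIFICATIONS: 62G07, 62H11

## 1 Introduction

Let $X_1,\dots,X_n$ be independent angles with a common density $f$, regarded throughout as a $2\pi$-periodic function on $\mathbb R$. Every $2\pi$-periodic probability density $\delta$ defines an estimator of $f$,

$$\hat f(\theta)=\frac1n\sum_{i=1}^n\delta(\theta-X_i), \tag{1}$$

whose accuracy we measure by $\mathrm{MISE}(f;\hat f,n)=\mathrm E\int_{0}^{2\pi}\{\hat f(\theta)-f(\theta)\}^2d\theta$. Given a probability density $K$ on the line and a bandwidth $h=h_n>0$, put $p_h(x)=h^{-1}K(x/h)$. The wrapped kernel estimator $\hat f_{\rm WK}$ is obtained by taking for $\delta$ the function

$$W_h(y)=\sum_{j\in\mathbb Z}p_h(y+2\pi j). \tag{2}$$

Two other estimators can be built from a symmetric $K$. The Parzen-Rosenblatt type estimator $\hat f_{\rm PR}$ of Tenreiro (2022) takes $\delta(y)$ proportional to $K(y/h)$ on $[-\pi,\pi)$. The standard estimator $\hat f_{\rm ST}$ of Hall, Watson, and Cabrera (1987) and Bai, Rao, and Zhao (1988) takes $\delta(y)$ proportional to $L(g^{-2}(1-\cos y))$. We always use $L(t)=K(\sqrt t)$ and $g=h/\sqrt2$, so that this expression equals $K(2\sin(y/2)/h)$.

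MISE expansions for estimators of the form (1) were studied by Di Marzio, Panzera, and Taylor (2009) and Tenreiro (2022). Among wrapped kernels, Ameijeiras-Alonso (2024) treats the normal, the Cauchy and the compactly supported ones, and Tsuruta (2026) gives MISE bounds for flat-top kernels. The result that concerns us is Theorem 4 of Tenreiro (2026). It expands the MISE of $\hat f_{\rm WK}$, for $f$ with a square-integrable second derivative, when $K$ is bounded and symmetric, has finite variance, and satisfies

$$\limsup_{u\to+\infty}u^2K(u)<\infty,\qquad \limsup_{t\to+\infty}t^{1+\epsilon}|\phi_K(t)|^2<\infty\ \text{ for some }\epsilon>0, \tag{3}$$

where $\phi_K(t)=\int_{\mathbb R} e^{\mathrm itu}K(u)du$.

Tenreiro's proof, the only one we know in this generality, has three stages. A general expansion is first derived for delta sequence estimators, using an argument of Watson and Leadbetter (1964). The first condition in (3) and a comparison with the wrapped Cauchy kernel then show that (2) is a delta sequence. Finally, $\int_{-\pi}^{\pi}W_h^2$ is converted into a Riemann sum for $\int|\phi_K|^2$, whose convergence is obtained from the second condition in (3) by the step-function approximations of Bertrand-Retali (1978).

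Our purpose is to show that $\int_{-\pi}^{\pi}W_h^2$ can be estimated directly, in a few lines. The delta sequence theory, the Cauchy comparison and the Riemann sums are then no longer needed, and neither are the conditions (3).

The tools are classical. Unfolding an integral over the circle into one over the line is the first step of Poisson summation (see Stein and Weiss, 1971, Chapter VII). The term $j=0$ of (2) is already singled out in the proof of Theorem 3 of Tenreiro (2026), where this serves to show that $W_h$ is square integrable. For the bias we use the characteristic function method (Watson and Leadbetter, 1963; see also Hjort and Ushakov, 2026) in essentially the same way as Tenreiro (2026). The simplification lies in the treatment of the variance.

Section 2 states the expansion for $\hat f_{\rm WK}$, and Section 3 compares the three estimators. Section 4 contains concluding remarks, and Section 5 the proofs.

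## 2 A MISE expansion for $\hat f_{\rm WK}$

We make two assumptions.

**(K)** $K$ is a bounded symmetric probability density on $\mathbb R$ with $\mu:=\int_{\mathbb R}u^2K(u)du<\infty$.

**(F)** The periodic function $f$ is differentiable on $\mathbb R$, $f'$ is absolutely continuous on $[0,2\pi]$, and $\theta_2(f):=\int_0^{2\pi}f''(\theta)^2d\theta<\infty$.

Assumption (F) is that of Tenreiro (2026), where $f$ is also identified with its periodic extension. That paper allows any positive value of $\int K$, but divides by it both in the estimators and in the constants, so the normalisation in (K) loses nothing. With this normalisation the constants are

$$\boldsymbol d_1(K)=\int_{\mathbb R}K(u)^2du,\qquad \boldsymbol d_2(K)=\mu^2 .$$

We also write $M=\sup K$.

**Theorem 1.** *Assume (K) and (F). If $h\to0$ as $n\to\infty$, then*

$$\mathrm{MISE}(f;\hat f_{\rm WK},n)=\frac{\boldsymbol d_1(K)}{nh}+\frac{h^4}{4}\boldsymbol d_2(K)\,\theta_2(f)+O\Big(\frac1n\Big)+o(h^4). \tag{4}$$

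*Moreover, for every $n\ge1$ and every $h>0$,*

$$\mathrm{MISE}(f;\hat f_{\rm WK},n)\le\frac{\boldsymbol d_1(K)}{nh}+\frac{h^4}{4}\boldsymbol d_2(K)\,\theta_2(f)+\frac{M\mu h}{3n}. \tag{5}$$

Since $1/n=o(1/(nh))$, the remainder in (4) is $o(1/(nh)+h^4)$. Thus Theorem 1 contains Theorem 4 of Tenreiro (2026).

Neither condition in (3) follows from (K). The first fails for the normalised indicator function of $\bigcup_{m\ge1}\{u: m\le|u|\le m+m^{-4}\}$. The second fails for

$$K(u)=\Big(1+\sum_{m\ge1}2^{-m}\cos(2\pi8^mu)\Big)\mathbf 1\{|u|\le1/2\},$$

because $t|\phi_K(t)|^2=2^{m-1}\pi$ at $t=2\pi8^m$. Both kernels satisfy (K).

## 3 Comparison with $\hat f_{\rm PR}$ and $\hat f_{\rm ST}$

Tenreiro (2026) uses the expansion to show that the three estimators are asymptotically equivalent. This requires the corresponding expansions for $\hat f_{\rm PR}$ and $\hat f_{\rm ST}$, which are due to Tenreiro (2022) and are restated as Theorem 2 of Tenreiro (2026). We prove them too, so that the comparison is self-contained. For $\hat f_{\rm PR}$, the condition $uK(u)\to0$ used there is not needed.

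**Theorem 2.** *Assume (K) and (F), and let $h\to0$ as $n\to\infty$. Suppose either that $\hat f=\hat f_{\rm PR}$, or that $\hat f=\hat f_{\rm ST}$ and $\lim_{u\to+\infty}u^3K(u)=0$. Then*

$$\mathrm{MISE}(f;\hat f,n)=\Big(\frac{\boldsymbol d_1(K)}{nh}+\frac{h^4}{4}\boldsymbol d_2(K)\,\theta_2(f)\Big)(1+o(1)), \tag{6}$$

*and $\mathrm{MISE}(f;\hat f,n)/\mathrm{MISE}(f;\hat f_{\rm WK},n)\to1$.*

The normal kernel satisfies all these conditions. For densities satisfying (F), the wrapped normal and von Mises estimators, with bandwidths matched as in Section 1, therefore have asymptotically the same MISE.

## 4 Conclusions

Under (F), the MISE expansion of the wrapped kernel estimator holds for every bounded symmetric density $K$ with finite variance. The second moment does two jobs: it determines the bias, and it limits the overlap between the translates in (2), which determines the effect of wrapping on the variance. Kernels without a second moment, such as the Cauchy kernel studied in Section 4 of Tenreiro (2026), are not covered here.

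## 5 Proofs

For a $2\pi$-periodic function $v$, write $\|v\|^2=\int_{-\pi}^{\pi}v^2$ and $\phi_v(k)=\int_{-\pi}^{\pi}e^{\mathrm iky}v(y)dy$, and let $*$ denote convolution over one period. The estimator (1) has mean $\delta*f$ and variance $n^{-1}\{\delta^2*f-(\delta*f)^2\}$. If $\|\delta\|<\infty$, integrating the variance and applying Parseval's identity to the bias gives

$$\mathrm{MISE}(f;\hat f,n)=\frac{\|\delta\|^2-\|\delta*f\|^2}{n}+\frac1{2\pi}\sum_{k\in\mathbb Z}|1-\phi_\delta(k)|^2|\phi_f(k)|^2. \tag{7}$$

Here $\|\delta*f\|^2\le\max f$, since $\delta*f$ is a density bounded by $\max f$. Under (F), two integrations by parts give $\phi_{f''}(k)=-k^2\phi_f(k)$, and hence

$$\frac1{2\pi}\sum_{k\in\mathbb Z}k^4|\phi_f(k)|^2=\theta_2(f). \tag{8}$$

**Proof of Theorem 1:** Cutting $\mathbb R$ into intervals of length $2\pi$ shows that

$$\int_{-\pi}^{\pi}W_h(y)v(y)dy=\int_{\mathbb R}p_h(x)v(x)dx \tag{9}$$

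for every measurable periodic $v$ that is nonnegative or bounded. We apply this twice.

*Variance.* Taking $v=W_h$ gives

$$\|W_h\|^2=\sum_{j\in\mathbb Z}\int_{\mathbb R}p_h(x)p_h(x+2\pi j)dx .$$

The term $j=0$ equals $\boldsymbol d_1(K)/h$. For the other terms, the inequality $(2\pi j)^2\le2x^2+2(x+2\pi j)^2$ yields

$$(2\pi j)^2\int_{\mathbb R}p_h(x)p_h(x+2\pi j)dx\le4\,(\sup p_h)\int_{\mathbb R}x^2p_h(x)dx=4M\mu h .$$

As $\sum_{j\ne0}(\pi j)^{-2}=1/3$, we obtain

$$0\le\|W_h\|^2-\frac{\boldsymbol d_1(K)}h\le\frac{M\mu h}3. \tag{10}$$

*Bias.* Taking $v(y)=e^{\mathrm iky}$ and using the symmetry of $K$ gives

$$\frac{1-\phi_{W_h}(k)}{h^2}=\int_{\mathbb R}\frac{1-\cos(khu)}{h^2}K(u)du .$$

The fraction under the integral lies in $[0,k^2u^2/2]$ and tends to $k^2u^2/2$ as $h\to0$. By dominated convergence, the integral lies in $[0,k^2\mu/2]$ and tends to $k^2\mu/2$. By (8) and dominated convergence for series,

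$$\frac1{2\pi h^4}\sum_{k\in\mathbb Z}|1-\phi_{W_h}(k)|^2|\phi_f(k)|^2\longrightarrow\frac{\mu^2}4\theta_2(f), \tag{11}$$

and the left-hand side never exceeds its limit.

Substituting (10) and (11) in (7) proves (4) and (5). ■

**Proof of Theorem 2:** Put $s(y)=y$ for $\hat f_{\rm PR}$ and $s(y)=2\sin(y/2)$ for $\hat f_{\rm ST}$. On $[-\pi,\pi)$ the estimator uses $\delta=q_h/a_h$, where $q_h(y)=p_h(s(y))$ is even and $a_h=\int_{-\pi}^{\pi}q_h$. We claim that, as $h\to0$ with $k$ fixed,

$$a_h\to1,\qquad h\int_{-\pi}^{\pi}q_h^2\to\boldsymbol d_1(K),\qquad b_h(k):=\int_{-\pi}^{\pi}\frac{1-\cos ky}{h^2}q_h(y)dy\to\frac{k^2\mu}2. \tag{12}$$

We use the familiar inequality

$$1-\cos ky\le k^2(1-\cos y),\qquad k\in\mathbb Z, \tag{13}$$

which follows from $|\sin kt|\le|k||\sin t|$.

For $\hat f_{\rm ST}$, we have $|s(y)|\ge1$ when $\pi/3\le|y|\le\pi$. The tail assumption then gives $q_h=o(h^2)$ uniformly on this set, which therefore contributes $o(1)$ to each quantity in (12) and may be discarded. For $\hat f_{\rm PR}$ nothing is discarded.

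Now substitute $s(y)=hu$; this is the usual rescaling for $\hat f_{\rm ST}$ (compare García-Portugués, Crujeiras, and González-Manteiga, 2013). The three quantities become

$$\int_{\mathbb R}KJ_h,\qquad\int_{\mathbb R}K^2J_h,\qquad\int_{\mathbb R}\frac{1-\cos(ky_h(u))}{h^2}K(u)J_h(u)du,$$

where

$$\begin{aligned}
&y_h(u)=hu, &&J_h(u)=\mathbf 1\{|u|<\pi/h\} &&\text{for }\hat f_{\rm PR},\\
&y_h(u)=2\arcsin(hu/2), &&J_h(u)=(1-h^2u^2/4)^{-1/2}\,\mathbf 1\{|u|<1/h\} &&\text{for }\hat f_{\rm ST},
\end{aligned}$$

and the integrands are zero where the indicator vanishes. In both cases $0\le J_h\le2$, and $J_h(u)\to1$ and $y_h(u)/h\to u$ for each $u$. Also $1-\cos y_h(u)\le h^2u^2/2$ wherever $J_h(u)>0$. By (13), the three integrands are bounded by $2K$, $2K^2$ and $k^2u^2K$, respectively, so (12) follows by dominated convergence.

From (12) we get $h\|\delta\|^2\to\boldsymbol d_1(K)$ and

$$\frac{1-\phi_\delta(k)}{h^2}=\frac{b_h(k)}{a_h}\to\frac{k^2\mu}2 .$$

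By (13), $0\le b_h(k)/a_h\le k^2b_h(1)/a_h$, and $b_h(1)/a_h$ is bounded for small $h$. Hence (8) and dominated convergence give (11) with $\delta$ in place of $W_h$.

Thus, for $\delta$ and for $W_h$ alike, the first term of (7) is $(nh)^{-1}\boldsymbol d_1(K)(1+o(1))$ and the second is $\frac14h^4\boldsymbol d_2(K)\theta_2(f)(1+o(1))$. The latter statement also holds when $\theta_2(f)=0$: by (8), $\phi_f(k)=0$ for all $k\neq0$ in that case, and the second term vanishes. So (6) holds both for $\hat f$ and for $\hat f_{\rm WK}$, and the ratio of their MISEs tends to one. ■
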